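# The Minimax Price of Incentivized Exploration with Covariates and Gaussian Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform recommends one of $K$ products to each of $T$ self-interested users. Rewards are linear in a $d$-dimensional user covariate, the products have independent Gaussian priors, and recommendations must be Bayesian incentive-compatible up to a budget $\epsilon$. Li, Cheng and Dai obtain regret $\tilde O(\sqrt{KdT})$ plus a cold start that is quartic in $K$ and depends on gap and eigenvalue conditions. We determine the minimax regret of this problem. If the prior variances of the products are within a fixed factor $\kappa$ of each other, then for $d\ge3$ and small budgets it is

$$\tilde\Theta\Big(\sqrt{KdT}+\min\Big\{\sqrt{K^{2-1/\kappa}dT},\ K^{2-1/\kappa}d/\epsilon\Big\}\Big),$$

capped at $T$. The upper bound allows $\epsilon=0$, arbitrary prior means and arbitrary covariate sequences, and uses no warm start. In particular, when the products share a prior covariance, exact incentive compatibility costs only logarithmic factors.

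## 1 Introduction

A recommender system learns about a product only when users try it, and users try only what looks best to them. Incentivized exploration (Kremer et al., 2014; Mansour et al., 2020) asks what this costs a platform whose only instrument is its private knowledge of past feedback.

Li, Cheng and Dai (2024) study the question for personalized recommendations with linear rewards and Gaussian priors. Their algorithm RCB has regret $T_{\rm cold}+\tilde O(\sqrt{KdT})$. Its cold start takes
$$N\ge\frac{(\sigma^2d+1)K^3}{\phi_0(\tau+\epsilon)^2}$$
samples of every arm, so $T_{\rm cold}\ge KN$. Here $\sigma$ is the noise level, $\tau$ is an assumed posterior gap, and $\phi_0$ is an assumed lower bound on the eigenvalues of $\mathbb E[xx^\top]$. This leaves two questions.

- *Price of incentives:* how must the extra regret scale with $K$, $d$ and $\epsilon$?
- *Exact incentives:* what is achievable at $\epsilon=0$ without gap or diversity conditions?

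**Table 1.** Comparison with earlier guarantees.

| Work | Setting | Cost of incentives |
|---|---|---|
| Mansour et al. (2020) | General contexts | Prior-dependent factor, possibly exponential in $K$ |
| Sellke and Slivkins (2023) | No covariates | Additive, exponential in the strength of beliefs |
| Sellke (2023); Kalvit et al. (2024) | Linear rewards | A warm start is assumed |
| Schiffer and Sellke (2025) | Unit ball of actions, identical users | Polynomial initial exploration |
| Li, Cheng and Dai (2024) | I.i.d. covariates | Cold start of order at least $K^4d/(\phi_0(\tau+\epsilon)^2)$ |
| **This paper** | **Arbitrary covariates** | $\tilde\Theta(\min\{\sqrt{\Lambda T},\Lambda/\epsilon\})$ with $\Lambda=K^{2-1/\kappa}d$ |

The paper makes three contributions.

1. We give an algorithm, the *masked contextual bandit* (MCB), that is incentive-compatible from the first round for every $\epsilon\ge0$ (Theorem 1). A bound on the variance ratio replaces the four assumptions used for RCB.
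2. We bound its regret uniformly over prior means and covariate sequences (Theorem 2). The exponent of $K$ in the price drops from $4$ to $2-1/\kappa$, and that of $1/\epsilon$ from $2$ to $1$.
3. We prove a matching lower bound, which already holds for i.i.d. covariates (Theorem 3).

**Notations.** We write $\phi$ and $\bar\Phi$ for the standard normal density and upper tail, and $y_+=\max(y,0)$. A variable $Z$ is $v$-subgaussian if $\mathbb Ee^{\lambda Z}\le e^{\lambda^2v^2/2}$ for all $\lambda$. The symbols $\tilde O$ and $\tilde\Theta$ hide fixed powers of $\kappa\log(KdT)$.

## 2 Problem Formulation

Arm $i\in[K]$, where $K\ge2$, has parameter $\beta_i\sim N(\beta_{i,0},\Sigma_{i,0})$ in $\mathbb R^d$, independently across arms. Round $t\in[T]$ runs as follows.

1. A user arrives with covariate $x_t\in\mathcal X$. The platform sees it and recommends an arm $I_t$.
2. If the user complies, the platform observes $y_t=\mu(x_t,I_t)+\eta_{t,I_t}$, where $\mu(x,i)=x^\top\beta_i$.

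The noises are independent and $1$-subgaussian. The parameters, the noises, the covariate sequence and the platform's coins are mutually independent. The law of the covariate sequence is otherwise arbitrary, and it may be deterministic. The platform knows $T$, the prior and the noise laws. As usual, expectations assume that earlier users complied.

**Definition 1 ($\epsilon$-DBIC).** A policy is $\epsilon$-dynamic Bayesian incentive-compatible if, for all $t,i,j$,
$$\mathbb E\big[(\mu(x_t,i)-\mu(x_t,j)+\epsilon)\,\mathbf 1\{I_t=i\}\ \big|\ x_1,\dots,x_t\big]\ge0 .$$

Thus a user who is told $i$ gains at most $\epsilon$ in conditional expectation by switching. This is the condition of Li, Cheng and Dai, required here even of a user who knows all covariates so far. Our lower bound uses only its average over the covariates.

The Bayesian regret is
$$\mathrm{Reg}(T)=\sum_{t\le T}\mathbb E\big[\max_i\mu(x_t,i)-\mu(x_t,I_t)\big].$$
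We write $m_i(x)=x^\top\beta_{i,0}$ and $s_i(x)^2=x^\top\Sigma_{i,0}x$ for the prior mean and variance of $\mu(x,i)$. Let $s(x)=\min_is_i(x)$, and let $\kappa\ge1$ bound the ratios $s_i(x)^2/s(x)^2$.

> **Key challenge.** A user accepts an untried arm only if every arm with a higher prior mean looks worse. This can have probability $e^{-\Omega(K)}$. The platform must grow this probability to one for many arms at once, while the ranking of the arms changes from user to user.

## 3 Algorithms

MCB has a cold start stage and an exploitation stage. They are not consecutive time intervals: the stage is chosen anew for each covariate. For a large absolute constant $C_0$, set
$$L_0=\lceil C_0\log(KdT)\rceil,\qquad L=\lceil\kappa\rceil L_0,\qquad\delta=e^{-L/16}.$$

Fix a round, and abbreviate $\mu(x_t,i),m_i(x_t),s_i(x_t),s(x_t)$ to $\mu_i,m_i,s_i,s$. Rank the arms so that $m_{(1)}\ge m_{(2)}\ge\cdots$, breaking ties by index. Arm $i$ is *live* if $m_i>m_{(1)}-Ls$.

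The *greedy* arm maximizes the posterior mean given everything the platform has seen. It is recommended when $s=0$ and whenever no rule below names an arm. The *public data* are the covariates so far and one fair coin per round. All other coins are private.

**Cells.** For integers $0\le a\le\lceil\log_2K\rceil$, $0\le g<L$ and $0\le r\le a+1$, define the *station*
$$h(a,g,r)=L^{13}\big(2^{a+1}(L+g+1)-2^r+1\big).$$
There are fewer than $L^3$ stations. Call the largest $D$. Stations decrease in $r$, and whenever $(a',g')$ precedes $(a,g)$ lexicographically,
$$h(a',g',0)<h(a,g,a+1),\qquad\text{while always}\qquad h(a,g,0)\le2^{a+2}L^{14}.\tag{1}$$

Before round 1, the platform privately draws $W$ uniformly from $[0,1]$. It fixes the following disjoint subintervals, whose total length is less than one:

- a *common cell* of length $e^{-\ell}$ for each integer $1\le\ell<L$;
- an *individual cell* of length $e^{-\ell}$ for each arm and each integer $L\le\ell\le D$;
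- a *station cell* of length $e^{-h}$ for each station $h$.

*Rung* $\ell\ge1$ of arm $i$ is its common or individual cell of length $e^{-\ell}$. Rung $0$ is all of $[0,1]$, and also counts as a cell.

**Probes.** In each round a *plan*, determined by the public data, gives some arms $i$ a target cell $c_{t,i}$ and a rate $p_{t,i}$. If $W\in c_{t,i}$, a fresh private coin recommends $i$ with probability $p_{t,i}$. Such a recommendation is a *probe*.

Let $z_{t,i}=\Sigma_{i,0}^{1/2}x_t$, and let $\mathcal T_i$ be the set of earlier rounds in which $i$ was probed. Define
$$V_i=I+\frac1L\sum_{t'\in\mathcal T_i}z_{t',i}z_{t',i}^\top,\qquad
\bar V_{i,c}=I+\frac1L\sum_{t'<t:\ c_{t',i}=c}p_{t',i}\,z_{t',i}z_{t',i}^\top,$$
$$\hat\mu_i=m_i+\frac1L z_{t,i}^\top V_i^{-1}\sum_{t'\in\mathcal T_i}z_{t',i}\big(y_{t'}-m_i(x_{t'})\big).$$

Arm $i$ is *accurate* if $z_{t,i}^\top V_i^{-1}z_{t,i}\le s^2/L^{10}$. It is *known in cell $c$* if $z_{t,i}^\top\bar V_{i,c}^{-1}z_{t,i}\le s^2/(2L^{10})$. Its *depth* $\ell_i$ is the least rung in which it is known, or $\infty$ if there is none. Being known, and hence the depth, depends only on public data.

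**Masked probes.** A *mask of depth $\ell$* is a family of disjoint nonempty sets $G$ of live arms. Each $G$ has its own station $h_G$, all arms of $G$ are known in that station's cell, and $h_G+|G|L^{13}\le\ell$.

Take such a mask, an unmasked live arm $i$, and a target cell of length $e^{-\ell}$. Let $\bar m$ be the largest prior mean of an unmasked arm, and set
$$w=(\bar m-m_i)/s_i\in[0,L],\qquad p=\bar\Phi(w)/L^6,\qquad\alpha=pe^{-\ell}.$$
A *masked probe* of $i$ is allowed if $w=0$ or $\ell_i\le\ell+1$. It recommends $i$ on the following events.

- **(E1)** The probe itself, in the target cell at rate $p$. This has probability $\alpha$.
- **(E2)** Used only if $w>0$: $W$ is in rung $\max(\ell_i,1)$ of $i$, the arm $i$ is accurate, and $\hat\mu_i>\bar m+2s/L$. This event is thinned to probability $L^5\alpha$.
- **(E3)** For each $G$: $W$ is in the cell of $h_G$, every $j\in G$ is accurate with $\hat\mu_j<m_j-3L^6s$, and $O_t=i$. Each of these events is thinned to probability $\alpha$.

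Here $O_t$ is a fresh private uniform arm. Thinning uses fresh private coins, and probabilities are conditional on the public data. Only (E1) counts as a probe. Event (E2) makes $i$ look better than the unmasked arms, and (E3) makes the masked arms look bad.

### 3.1 Cold Start Stage

This stage is tried whenever $s>\epsilon/(2L)$. A live arm of rank $n$ belongs to the *tier*
$$(a,g)=\big(\lceil\log_2n\rceil,\ \lfloor(m_{(1)}-m_{(n)})/s\rfloor\big).$$
Tiers are intervals of the ranking, in lexicographic order. A tier has at most $2^a$ arms, and their prior means differ by less than $s$. Within a tier put $h_r=h(a,g,r)$ and $h_{a+2}=-1$, and form the *groups*
$$G_r=\{j\text{ in the tier}:h_{r+1}<\ell_j\le h_r\},\qquad0\le r\le a+1 .$$

Scan the tiers in order, and execute only the first move that applies, taking the smallest $r$ and the first eligible arm when there is a choice.

1. **Transfer.** Some $i\in G_r$ is not known in the cell of station $h_r$. Make a masked probe of $i$ in that cell.
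2. **Climb.** Some group has $|G_r|\ge2^r$, which forces $r\le a$. Make a masked probe of every $i\in G_r$ in its rung $\ell_i-1$.
3. **Seed.** Some arm of the tier has depth greater than $h_0$. Make a masked probe of the best-ranked such arm in its rung $h_0$.

The mask consists of the nonempty groups of all earlier tiers, each with its station. For a seed it also includes the nonempty groups of the current tier. If no move applies in any tier, the round is *settled*.

### 3.2 Exploitation Stage

This stage calls a *learner*, which picks an arm from a given candidate set and sees only the rewards of its own picks. We use the layered method of Auer (2002) and Chu et al. (2011), stated in Appendix D.1. The incentive guarantee holds for any learner.

**Easy rounds** are those with $0<s\le\epsilon/(2L)$. Recommend each live arm with probability $\delta$. With the remaining probability, call the learner on the set of live arms.

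In a settled round, the public coin chooses one of the following two rules.

**a) Learning round.** Let $F=\{i:\ell_i=0\}$ and $b=\max_{j\notin F}m_j$, with $\max\emptyset=-\infty$. Under the prior, define
$$\pi_i=\mathbb P(\mu_i>b\text{ and }\mu_i>\mu_j\text{ for all }j\ne i).$$
Each $i\notin F$ with $\pi_i\ge\delta$ gets target rung $\ell_i-1$ and rate $\pi_i/L^3$. The rates sum to at most $L^{-3}$, so one private draw implements them all.

If no probe occurs, let $S$ be the set of accurate arms. Put $\tilde\mu_j=\mu_j$ for $j\in S$ and $\tilde\mu_j=m_j$ otherwise. For $i\in S$ let
$$X_i=\mu_i-\max_{j\ne i}\tilde\mu_j,\qquad q_i=\mathbb P(X_i>0\mid S).$$
Let $\hat X_i$ be $X_i$ with each $\mu_j$, $j\in S$, replaced by $\hat\mu_j$. Call the learner on
$$C=\{i\in S:\ i\text{ is live},\ q_i\ge\delta,\ \hat X_i\ge-2s/L^4\}$$
if this set is nonempty.

**b) Masking round.** For each live arm $i$ with $\ell_i>L^{16}$, let $n_i$ be the largest power of two with $4n_iL^{14}<\ell_i$. Make a masked probe of $i$ in its rung $\ell_i-1$. The mask consists of the groups that contain the $n_i$ best-ranked arms.

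## 4 Theory

### 4.1 Regularity Conditions

**Assumption 1.** For all $x\in\mathcal X$ and $i\in[K]$, we have $s_i(x)\le1$ and $s_i(x)^2\le\kappa\,s(x)^2$.

The first inequality fixes the unit of reward. The second holds for some finite $\kappa$ whenever the prior covariances are nonsingular, and for $\kappa=1$ when they are equal. Write
$$\Lambda=K^{2-1/\kappa}d,\qquad s_*=\inf_{x\in\mathcal X}s(x)\ge0 .$$

### 4.2 Incentive Compatibility

**Theorem 1.** Under Assumption 1, MCB is well defined and $\epsilon$-DBIC for every $\epsilon\ge0$.

### 4.3 Regret Upper Bound

**Theorem 2.** Under Assumption 1, for every $\epsilon\ge0$, MCB satisfies
$$\mathrm{Reg}(T)\le\underbrace{L^{42}\min\Big\{\sqrt{\Lambda T},\ \frac{\Lambda}{\epsilon+s_*}\Big\}}_{\text{price of incentives}}+\underbrace{3L_0^3\sqrt{KdT}}_{\text{learning regret}} .$$

Three consequences are worth noting.

- *Common covariance.* For $\kappa=1$ the whole regret is $\tilde O(\sqrt{KdT})$, even at $\epsilon=0$.
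- *Fixed prior.* If $s_*>0$, the price of exact incentives grows only polylogarithmically in $T$.
- *Prior means.* They do not enter the bound, however strongly they favor some arms.

Theorem 2 bounds Bayesian regret, which is an expectation. The bound for RCB is stated with high probability.

### 4.4 Regret Lower Bound

**Theorem 3.** There are absolute constants $c,K_0>0$ with the following property. Let $d\ge3$, $T\ge1$ and $\kappa\ge1$. Each statement below holds on some instance that satisfies Assumption 1 and has i.i.d. unit covariates, isotropic priors and $N(0,1)$ noise.

(a) For $K\ge2$, every policy has $\mathrm{Reg}(T)\ge c\min\{T,\sqrt{KdT}\}$.

(b) For $K\ge K_0$ and $0\le\epsilon\le1/(4\sqrt{\log K})$, every $\epsilon$-DBIC policy has
$$\mathrm{Reg}(T)\ge\frac{c}{\log^4K}\min\Big\{T,\ \sqrt{\kappa\Lambda T},\ \frac{\kappa\Lambda}{\epsilon}\Big\}.$$

**Corollary 1.** For $d\ge3$ and $0\le\epsilon\le1/(4\sqrt{\log K})$, the minimax regret of $\epsilon$-DBIC policies under Assumption 1 is
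$$\tilde\Theta\Big(\min\Big\{T,\ \sqrt{KdT}+\min\{\sqrt{\Lambda T},\Lambda/\epsilon\}\Big\}\Big).$$

*Proof.* Combine Theorems 1–3. Always recommending the best prior mean is $0$-DBIC and has regret $O(T\sqrt{\log K})$. For $K<K_0$, part (a) suffices because $\Lambda\le K_0Kd$. ∎

**Remark 1 (a weaker incentive condition).** As $\kappa\to\infty$, the bound in (b) becomes linear in $T$. Some dependence on the prior is therefore unavoidable under Definition 1, even for $\epsilon>0$. The cold-start calculation of Li, Cheng and Dai (their Appendix C.1) verifies the weaker inequality
$$\mathbb E[(\mu(x_t,i)-\mu(x_t,j))\mathbf 1\{I_t=i\}]\ge-\epsilon.\tag{2}$$
Under that reading, $\kappa$ is not needed.

**Proposition 1.** If all $s_i(x)\le1$ and $\epsilon>0$, some policy satisfies (2) for all $t,i,j$ and has $\mathrm{Reg}(T)\le L_0^3\sqrt{KdT}+L_0^6Kd/\epsilon$.

## 5 Conclusion

For independent Gaussian priors, the minimax cost of incentives is governed by the ratio of prior variances. It is polylogarithmic when the variances agree, and its exponent in $K$ approaches two as they separate. The result is sharp up to powers of $\kappa\log(KdT)$. These powers are large and have not been optimized, and we make no claim about running time or empirical performance. The exact power of $\kappa$ remains open; Theorem 3 shows that a polynomial dependence is necessary.

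## Appendix A. Related Works

**Incentivized exploration.** The model is that of Li, Cheng and Dai (2024). Hiding exploration among persuasive recommendations is due to Mansour et al. (2020). Geometric growth of the exploration probability is due to Sellke and Slivkins (2023), and our rungs adapt it to covariates. That paper, Sellke (2023) and Kalvit et al. (2024) prove incentive compatibility by comparing a recommendation with the event that the arm is best, as Lemma 3 does. Schiffer and Sellke (2025) start exploration from a rare event that cancels prior means, which is related to our masks. Ramalingam et al. (2026) obtain approximate incentives for users who are uncertain of their arrival time.

The new ingredients here are masks assembled from several hidden cells, the schedule that lets many arms climb in parallel, and the matching arguments that give the exponent $2-1/\kappa$.

**Bandit algorithms.** Lemma 4 is the argument of Auer (2002) and Chu et al. (2011), written out because our parameters are unbounded. Log-determinant potentials are standard (Abbasi-Yadkori et al., 2011).

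## Appendix B. Prediction Error

Numerical inequalities involving $L_0$ and $L$ hold once $C_0$ is large enough. In particular, $L^{100}KdT\delta\le1$ and $\kappa\le L/L_0$. Statements about a single round are conditional on the public data and assume $s>0$. Rounds with $s=0$ have no regret.

The standard bounds $u\le\phi(u)/\bar\Phi(u)\le1+u_+$ give, for $y\ge0$,
$$\bar\Phi(u+y)\ge e^{-y(1+(u+y)_+)}\bar\Phi(u),\qquad\bar\Phi(u+y)\le e^{-y^2/2}\bar\Phi(u)\ \text{ if }u\ge0.\tag{3}$$
If $Z$ is $v$-subgaussian, Jensen's inequality applied to $e^{\lambda Z}$ gives
$$|\mathbb E[Z\mid E]|\le v\sqrt{2\log(1/\mathbb P(E))}.\tag{4}$$
Let $\Xi=\max_j|\mu_j-m_j|$. Then $\mathbb E(\Xi-Ls)_+\le K\sqrt\kappa\,s\,e^{-L^2/(2\kappa)}\le s\delta^3$. Hence every event $E$ satisfies
$$\mathbb E[(Ls+3\Xi)\mathbf 1_E]\le4Ls\,(\mathbb P(E)+\delta^3).\tag{5}$$

A live arm has regret at most $Ls+2\Xi$. An arm that is not live is best with probability at most $e^{-L^2/(4\kappa)}<\delta$. So an arm with $\pi_i\ge\delta$ is live, and has finite depth in a settled round.

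Let $\omega$ consist of $W$ and the probe coins of all rounds up to the current one. It determines the probes and the set of accurate arms. It is independent of the parameters and the noise.

**Lemma 1.**

(a) Given $\omega$, the pairs $(\mu_j,\hat\mu_j)$ are independent across arms and $\mu_j\sim N(m_j,s_j^2)$. If $j$ is accurate, then $\hat\mu_j-\mu_j$ is $(s/L^5)$-subgaussian.

(b) Given $W$, with probability at least $1-\delta$, every arm known in a cell containing $W$ is accurate.

*Proof.* (a) Write $\beta_j=\beta_{j,0}+\Sigma_{j,0}^{1/2}\theta_j$ with $\theta_j\sim N(0,I)$. Given $\omega$, the pair depends only on $\theta_j$ and the noises of arm $j$. With $z=z_{t,j}$,
$$\hat\mu_j-\mu_j=z^\top V_j^{-1}\Big(-\theta_j+\frac1L\sum_{t'\in\mathcal T_j}z_{t',j}\eta_{t',j}\Big).$$
Its squared subgaussian parameter is at most
$$z^\top V_j^{-1}\Big(I+L^{-2}\sum_{t'\in\mathcal T_j} z_{t',j}z_{t',j}^\top\Big)V_j^{-1}z\le z^\top V_j^{-1}z .$$

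(b) We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). If $Y_k$ are independent positive semidefinite $d\times d$ matrices with $\|Y_k\|\le R$ and $\sum\mathbb EY_k=I$, then $\mathbb P(\lambda_{\min}(\sum Y_k)\le1/2)\le de^{-1/(8R)}$.

Given $W\in c$, the planned probes of $j$ in $c$ occur independently at their planned rates. Split $I$ into $L$ deterministic summands $I/L$, add the summands of $V_j$ coming from these probes, and conjugate by $\bar V_{j,c}^{-1/2}$. Each summand has norm at most $1/L$, because $\|z_{t',j}\|\le1$ and $\bar V_{j,c}\succeq I$. Thus $V_j\succeq\bar V_{j,c}/2$ except with probability $de^{-L/8}$. A union bound over arms gives $Kde^{-L/8}\le\delta$. ∎

## Appendix C. DBIC Property

Call $\mathbb E[(\mu_i-\mu_j)\mathbf 1_E]$ the *surplus* of recommending $i$ on $E$, against $j$. It is additive over disjoint events. Greedy recommendations have nonnegative surplus on any event that the platform observes, so they can be ignored.

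### C.1 Proof of Theorem 1: Masked Probes

**Lemma 2.** In an allowed masked probe of $i$, the prescribed thinning is possible. The surpluses of (E1)–(E3) have a nonnegative sum against every $j\ne i$.

*Proof.* **Event (E2).** Fix $\omega$ for which $i$ is accurate. By Lemma 1(a), (3) and $w\le L$,
$$\mathbb P(\hat\mu_i>\bar m+2s/L\mid\omega)\ge\bar\Phi(w+3/L)-e^{-L^8/2}\ge\bar\Phi(w)/60\ge e^{-L^2}.$$
By (4), the mean of $\mu_i$ on this event is at least $\bar m+s/L$. By Lemma 1(b), the unthinned event (E2) has probability at least $e^{-\ell-1}\bar\Phi(w)/120\ge L^5\alpha$.

**Events (E3).** For an accurate arm $j$,
$$\mathbb P(\hat\mu_j<m_j-3L^6s\mid\omega)\ge\bar\Phi(4L^6)-e^{-L^{22}/2}\ge e^{-9L^{12}}.$$
By (4), the mean of $\mu_j$ on this event is at most $m_j-2L^6s$. By independence, the unthinned event for $G$ has probability at least
$$\frac1{2K}e^{-h_G-9L^{12}|G|}\ge e^{-h_G-L^{13}|G|}\ge e^{-\ell}\ge\alpha .$$

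**Surplus.** By independence, (E1) changes no conditional mean. Event (E2) changes only that of $\mu_i$, and the event for $G$ changes only those of arms in $G$. Since $i$ is live, the conditional mean of $\mu_i-\mu_j$ is at least $-Ls$ on each event. There are at most $L^3$ events of types (E1) and (E3).

- If $j$ is masked, the sum is at least $\alpha s\,(2L^6-L(L^5+L^3))\ge0$.
- If $j$ is unmasked and $w>0$, it is at least $L^5\alpha\cdot s/L-L^3\alpha\cdot Ls=0$.
- If $j$ is unmasked and $w=0$, then $m_i\ge m_j$ and every term is nonnegative. ∎

It remains to check that MCB's masks are valid, its masked probes are allowed, and their events are disjoint.

*Cold start.* In a tier where neither transfer nor climb applies, the arms of $G_r$ are known at station $h_r$, and
$$h_r+|G_r|L^{13}\le h_r+(2^r-1)L^{13}=h_0 .$$
By (1), the earlier tiers therefore form a mask of every depth used by the current tier. For a seed, the current groups may be added at depth $h_0$. Transfers and climbs have $\ell_i\le\ell+1$. They also have $w\le1$, because all earlier tiers are masked. For a seed, all better-ranked arms are masked, so $w=0$.

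*Masking round.* By (1), live arms of rank at most $n_i$ have depth at most $4n_iL^{14}<\ell_i$. Hence $i$ has rank greater than $n_i$, and all $n_i$ best-ranked arms are live. They form a union of tiers, whose groups are a mask of depth $\ell_i-1$.

*Disjointness.* Events (E3) lie in the station cells of the mask, and those of different arms are separated by $O_t$. A transfer involves one arm, a station outside the mask, and one rung. In all other cases, (E1) and (E2) lie in distinct individual cells of the arm concerned.

Thus cold start rounds and masking rounds are exactly incentive-compatible.

### C.2 Proof of Theorem 1: Learning Rounds and Easy Rounds

**Lemma 3.** In a learning round, fix $\omega$ for which no probe occurs. Let $E_i$ be the event that the learner picks $i$. If $i\in S$ is live and $q_i\ge\delta$, then for all $j\ne i$,
$$\mathbb E[(\mu_i-\mu_j)\mathbf 1_{E_i}\mid\omega]\ge\frac{q_is}{80L}.$$
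For every other arm, $E_i$ is empty.

*Proof.* The last statement follows from the definition of $C$. Condition on $\omega$ throughout. We first show that, for $0<y\le1/(2L)$,
$$\mathbb P(|X_i|\le ys)\le5Lyq_i+\delta^3.\tag{6}$$
Condition also on the other arms, and put $u=(\max_{j\ne i}\tilde\mu_j-m_i)/s_i$. The conditional probability is at most $\bar\Phi(u-y)-\bar\Phi(u+y)$. If $u\le L$, then (3) bounds this by $(e^{2Ly}-e^{-2Ly})\bar\Phi(u)\le5Ly\bar\Phi(u)$. If $u>L$, it is at most $\bar\Phi(L-1)\le\delta^3$. Since $\mathbb E\bar\Phi(u)=q_i$, (6) follows.

Let $A=\{X_i>0\}$ and $Y=\min(X_i,s)+\tilde\mu_j-\mu_j$. Then $Y\le\mu_i-\mu_j$ and $|Y|\le Ls+3\Xi$. The term $\tilde\mu_j-\mu_j$ is either zero, or centered and independent of $A$. Applying (6) with $y=1/(20L)$ gives
$$\mathbb E[Y\mathbf 1_A]\ge\frac s{20L}\,\mathbb P\Big(X_i>\frac s{20L}\Big)\ge\frac{q_is}{40L}.$$

Let $\mathcal E$ be the event that $|\hat\mu_k-\mu_k|\le s/L^4$ for all $k\in S$. It fails with probability at most $2Ke^{-L^2/2}\le\delta^3$. On $\mathcal E$, the inequality $X_i<-4s/L^4$ implies $i\notin C$, and $X_i>4s/L^4$ implies $C=\{i\}$. By (6),
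$$\mathbb P(E_i\triangle A)\le20q_i/L^3+2\delta^3 .$$
By (5), replacing $A$ by $E_i$ changes the expectation by at most $4Ls(20q_i/L^3+3\delta^3)\le q_is/(80L)$. ∎

Now let $i$ have a planned probe in a learning round. The probe is independent of the parameters, so its surplus is at least $-e^{1-\ell_i}\pi_is/L^2$.

By Lemma 1(b), with probability at least $e^{-\ell_i}/2$ we have $S\supseteq F\cup\{i\}$ and no probe. In that case $\tilde\mu_j\le\max(b,\mu_j)$ for all $j$, so $q_i\ge\pi_i\ge\delta$. By Lemma 3, the learner's recommendations of $i$ have total surplus at least $e^{-\ell_i}\pi_is/(160L)$. This covers the probe. For arms without a planned probe, Lemma 3 alone suffices.

In an easy round only live arms are recommended, each with probability at least $\delta$. By (4),
$$\mathbb E[\mu_i-\mu_j\mid I_t=i]\ge-Ls-\sqrt{2\kappa}\,s\sqrt{L/8}\ge-2Ls\ge-\epsilon .$$
Averaging over the public coins proves Theorem 1. ∎

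## Appendix D. Proof of No Regret Learning

### D.1 Key Lemmas

**The learner.** Let $k^*=\lceil\log_2T\rceil+1$. For each arm $i$ and layer $0\le k<k^*$, the learner keeps a ridge regression of $y-m_i(x)$ on $z=\Sigma_{i,0}^{1/2}x$. The regression uses the observations filed in that layer and has matrix $U_{i,k}=I/(dL_0)+\sum zz^\top$. The arm's *estimate* is $m_i(x)$ plus the fitted value, and its *width* is $L_0(z^\top U_{i,k}^{-1}z)^{1/2}$.

The learner first drops candidates whose prior mean is more than $L_0$ below that of another candidate. Then, for $k=0,1,\dots$, it does the following.

1. If $k=k^*$, it picks the first remaining arm and stops.
2. If some remaining arm has width above $2^{-k}$, it picks the first such arm, files the observation in layer $k$, and stops.
3. Otherwise it drops arms whose estimate is more than $2^{1-k}$ below the largest remaining estimate.

Let $\varrho_t$ be the regret of its pick relative to the best candidate, with $\varrho_t=0$ if it is not called.

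**Lemma 4.** $\mathbb E\sum_t\varrho_t^2\le L_0^6Kd$. Hence $\mathbb E\sum_t\varrho_t\le L_0^3\sqrt{KdT}$.

*Proof.* Condition on the covariates, the parameters, $W$, all coins, and the noise of probe rounds. This fixes the call times and the candidate sets. Without changing the law of the process, give each round an independent copy of its noise for each layer, and use the copy of the layer where the learner stops. The design of layer $k$ is then determined by the copies of lower layers.

Given those copies, the noise part of a layer-$k$ estimate is subgaussian with parameter $(z^\top U_{i,k}^{-1}z)^{1/2}$. The bias is at most the same quantity if $\|\theta_i\|^2\le dL_0$. So, with probability at least $1-e^{-L_0/4}$, every estimate is within its width and $\Xi\le L_0/2$ in every round.

On this event the best candidate is never dropped. A pick in layer $0$ has $\varrho_t\le2L_0$, and a pick in layer $k\ge1$ has $\varrho_t\le2^{3-k}$. Each observation filed in layer $k$ raises $\log\det U_{i,k}$ by at least $4^{-k}/(2L_0^2)$. The total rise per arm is at most $d\log(1+TL_0)\le dL_0$. So layer $k$ receives at most $2\cdot4^kL_0^3Kd$ observations, and
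$$\sum_t\varrho_t^2\le2L_0^3Kd\,(4L_0^2+64k^*)+64/T .$$
We always have $\varrho_t\le L_0+2\Xi$ and $\mathbb E\Xi^4\le3K$. By Cauchy–Schwarz, the complementary event contributes at most $1$. The second claim also follows by Cauchy–Schwarz. ∎

Define $\Pi_t=\sum_{i\notin F}\pi_i\le1$ in settled rounds, $\Pi_t=1$ in cold start rounds, and $\Pi_t=0$ otherwise. It does not depend on the public coin of round $t$.

**Lemma 5.** The expected regret of round $t$ is at most $2\mathbb E\varrho_t+12L\,\mathbb E[\Pi_ts(x_t)]+1/T$.

*Proof.* Replacing a greedy recommendation by the best-ranked arm cannot decrease the expected regret of that round. After this replacement all recommended arms are live, so (5) applies.

A cold start round therefore costs at most $8Ls$. In an easy round the regret equals $\varrho_t$ unless the learner is skipped or the best arm is not live. These exceptions have probability at most $2K\delta$.

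Consider a learning round, with best arm $i^*$. We exclude the following events.

- A probe occurs. This has probability at most $\Pi_t$.
- $\mu_{i^*}>b$ and $i^*\notin F$. This has probability $\Pi_t$.
- $\mu_{i^*}\le b$. Take $k\notin F$ with $m_k=b$. Reflecting $\mu_k$ about $b$ shows that the probability is at most $\pi_k\le\Pi_t$.
- $\mu_{i^*}>b$ and $\pi_{i^*}<\delta$; or $F\not\subseteq S$; or $\mathcal E$ fails. These have total probability at most $(K+2)\delta$.

Outside them, $i^*\in S$ is live, $q_{i^*}\ge\pi_{i^*}\ge\delta$ and $X_{i^*}>0$. So $i^*\in C$ and the regret equals $\varrho_t$. By (5), the round costs at most
$$\mathbb E[\varrho_t\mid\text{learning round}]+4Ls\big(3\Pi_t+(K+3)\delta\big).$$

A masking round is greedy unless $W$ lies in an individual or station cell, which has probability at most $\delta$. At any history, the greedy arm has no more posterior regret than the learning-round rule. The history is independent of the current public coin. So a masking round costs at most the last display plus $8Ls\delta$. Since the coin is fair, the lemma follows. ∎

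**Lemma 6.** $\mathbb E\sum_t\Pi_t\,s(x_t)^2\le L^{39}\Lambda$.

*Proof.* **Step 1: a weighted potential.** Give each station cell weight $1$. Give rung $\ell$ weight $1/(1+\ell-h)$, where $h\le\ell$ is the largest number that is either zero or a station. Write $v_c$ for the weight of cell $c$. Rung $\ell$ has weight at least $1/(\ell+1)$. The weights of the cells available to one arm sum to at most $L^3(2+\log(D+1))\le2L^4$. Hence
$$\Psi=\sum_{i,c}v_c\log\det\bar V_{i,c}$$
starts at zero and never exceeds $2L^4Kd\log(1+T)\le2L^5Kd$.

Every planned probe targets a cell in which its arm is not known. A probe of rate $p$ therefore raises that log-determinant by at least $\log(1+ps^2/(2L^{11}))\ge ps^2/(4L^{11})$. With $\gamma_t=\sum_iv_{c_{t,i}}p_{t,i}$, we obtain
$$\sum_t\gamma_t\,s(x_t)^2\le8L^{16}Kd.\tag{7}$$

**Step 2: cold start rounds.** Here $w\le1$, so each rate is at least $\bar\Phi(1)/L^6$. A transfer or seed targets a cell of weight $1$. A climb targets at least $2^r$ rungs, each of weight at least $1/(h_r-h_{r+1})=2^{-r}L^{-13}$. In all cases $\gamma_t\ge\bar\Phi(1)/L^{19}$.

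**Step 3: settled rounds.** Take $i\notin F$ with $\pi_i\ge\delta$. If $\ell_i\le L^{16}$, then $i$ contributes at least $\pi_i/L^{19}$ to $\gamma_t$ in a learning round.

Otherwise consider a masking round, and put $n=n_i$. Then $\ell_i\le8nL^{14}$ and $L^2/8<n<K$. Choose $u\ge0$ with $\bar\Phi(u)=L/n$. We have $u\le\sqrt{2\log K}$, and so
$$e^{-u^2/2}\le\sqrt{2\pi}\,(1+u)L/n\le L^2/n .$$
Each of the $n$ masked arms has prior mean at least $\bar m$ and standard deviation at least $s$. All of them are at most $\bar m+su$ with probability at most $(1-L/n)^n\le\delta$. Since $s_i\le\sqrt\kappa\,s$, (3) yields
$$\pi_i\le\delta+\bar\Phi(w+u/\sqrt\kappa)\le\delta+\bar\Phi(w)\,e^{-u^2/(2\kappa)}\le\delta+\bar\Phi(w)L^2n^{-1/\kappa}.$$
So the contribution of $i$ to $\gamma_t$ is at least
$$\frac{\bar\Phi(w)}{L^6\ell_i}\ge\frac{\pi_i-\delta}{8L^{22}\,n^{1-1/\kappa}}\ge\frac{\pi_i-\delta}{8L^{22}K^{1-1/\kappa}}.$$

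**Step 4: summation.** Let $\bar\gamma_t$ be the average of $\gamma_t$ over the public coin of round $t$. Steps 2 and 3 give $\Pi_t\le16L^{22}K^{1-1/\kappa}\bar\gamma_t+K\delta$ in every round. By (7), the sum in the lemma is at most $128L^{38}\Lambda+KT\delta\le L^{39}\Lambda$. ∎

### D.2 Proof of Theorem 2

Lemmas 4 and 5 give
$$\mathrm{Reg}(T)\le3L_0^3\sqrt{KdT}+12L\,\mathbb E\sum_t\Pi_ts(x_t).$$
By Cauchy–Schwarz and Lemma 6, the last expectation is at most $\sqrt{L^{39}\Lambda T}$. Whenever $\Pi_t>0$,
$$s(x_t)\ge\max\{\epsilon/(2L),s_*\}\ge(\epsilon+s_*)/(4L).$$
So the same expectation is also at most $4L^{40}\Lambda/(\epsilon+s_*)$. ∎

### D.3 Proof of Proposition 1

Define the policy recursively. Let $R_t$ be the expected regret, given $x_1,\dots,x_t$, of the arm the learner would pick from $[K]$ in round $t$. Using a private coin, call the learner with probability $\alpha_t=\min(1,\epsilon/R_t)$. Otherwise recommend the greedy arm.

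Every surplus is at least $-\alpha_tR_t\ge-\epsilon$, and the round costs at most $R_t$. The proof of Lemma 4 applies and does not use $\kappa$. By Jensen's inequality,
$$\mathbb E\sum_t\min(R_t^2,\epsilon R_t)=\mathbb E\sum_t\alpha_tR_t^2\le\mathbb E\sum_t\varrho_t^2\le L_0^6Kd .$$
Rounds with $R_t>\epsilon$ thus cost at most $L_0^6Kd/\epsilon$ in total. By Cauchy–Schwarz, the others cost at most $L_0^3\sqrt{KdT}$. ∎

## Appendix E. Proof of the Lower Bound

Fix an integer $M\ge1$ and a scale $\nu\in(0,1]$. Draw the covariates i.i.d. as
$$x=d^{-1/2}\big(1,\sqrt2\cos\varphi,\sqrt2\sin\varphi,\xi_4,\dots,\xi_d\big).$$
The *type* $\varphi$ is uniform on $\{2\pi g/M:g\in[M]\}$, and the $\xi_k$ are independent uniform signs. Then $\|x\|=1$ and $\mathbb E[xx^\top\mid\varphi]\preceq(3/d)I$.

A *specialist* for type $\varphi_0$ is an arm with prior covariance $\nu^2I$ and prior mean $m_i(x)=A(\cos(\varphi-\varphi_0)-1)$. This mean is linear in $x$ and vanishes on the arm's own type. Choose $A$ so large that it is at most $-M$ on every other type.

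Let $\mu^{\rm post}_{t,i}$ be the platform's posterior mean of $\mu(x_t,i)$ in round $t$, and let $N_{t,i}=\sum_{t'<t}\mathbb P(I_{t'}=i)$.

**Lemma 7.** For any policy, any specialist $i$ and any $0<y\le1$,
$$\mathbb E(\mu^{\rm post}_{t,i}-y)_+\le\frac{3\nu^4N_{t,i}}{2yMd}.$$

*Proof.* Let $B=\sum_{t'<t:\,I_{t'}=i}x_{t'}x_{t'}^\top$. The posterior mean $\hat\beta$ of $\beta_i$ satisfies
$$\mathbb E\|\hat\beta-\beta_{i,0}\|^2=\mathbb E\operatorname{tr}\big(\nu^2I-(\nu^{-2}I+B)^{-1}\big)\le\nu^4\,\mathbb E\operatorname{tr}B=\nu^4N_{t,i}.$$
Put $Z=x_t^\top(\hat\beta-\beta_{i,0})$. Since $x_t$ is independent of the past, $\mathbb E[Z^2\mid\varphi_t]\le3\nu^4N_{t,i}/d$. The claim now follows from
$$(Z+m_i-y)_+\le\frac{Z^2}{4(y-m_i)},\qquad\mathbb E\frac1{y-m_i(x_t)}\le\frac1{My}+\frac1M\le\frac2{My}.\qquad∎$$

### E.1 Proof of Theorem 3(a)

Let $M=\lfloor K/2\rfloor$ and $\nu^2=\min\{1,Md/(24T)\}$. Make every arm a specialist, with at least two for each type. The best arm has expected reward at least $\nu/\sqrt\pi$. By Lemma 7 and $\sum_iN_{t,i}\le T$,
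$$\mathbb E\mu(x_t,I_t)\le\frac\nu4+\sum_i\mathbb E\Big(\mu^{\rm post}_{t,i}-\frac\nu4\Big)_+\le\frac\nu4+\frac{6\nu^3T}{Md}\le\frac\nu2 .$$
Hence $\mathrm{Reg}(T)\ge(\pi^{-1/2}-1/2)\,\nu T\ge c\min\{T,\sqrt{KdT}\}$. ∎

### E.2 Proof of Theorem 3(b)

Below, $c_1,c_2,\dots$ are positive absolute constants. Set
$$M=\Big\lceil\frac{K^{1-1/\kappa}}4\Big\rceil,\qquad\nu=\max\Big\{4\epsilon\sqrt{\log K},\ \min\{1,\sqrt{\kappa\Lambda/T}\}\Big\},\qquad\Delta=\frac\nu{\sqrt{\log K}}.$$
Then $\nu\le1$ and $\epsilon\le\Delta/4$. Give each type $\lfloor K/(2M)\rfloor\ge K^{1/\kappa}/4$ specialists. The remaining $n\ge K/2$ arms are *incumbents*, with constant prior mean reward $\Delta$ and prior covariance $(\nu^2/\kappa)I$.

**Step 1: specialists are often best.** Let $u=\sqrt{2\log K/\kappa}$. Each incumbent exceeds $\Delta+\nu u$ with probability $\bar\Phi(\sqrt{2\log K})\le1/(2K)$. Each specialist of the current type independently exceeds $2\Delta+\nu u$ with probability
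$$\bar\Phi\big(u+2/\sqrt{\log K}\big)\ge c_1K^{-1/\kappa}/\sqrt{\log K}.$$
So, with probability at least $c_2/\sqrt{\log K}$, some specialist beats every incumbent by $\Delta$.

**Step 2: specialists are rarely recommended.** Fix a specialist $i$ and let $p_t=\mathbb P(I_t=i)$. The average mean reward of the incumbents is $\Delta-\zeta$, where $\zeta\sim N(0,\nu^2/(\kappa n))$. Averaging Definition 1 over the covariates and the incumbents gives
$$\mathbb E\big[(\mu^{\rm post}_{t,i}-\Delta+\zeta+\epsilon)\mathbf 1\{I_t=i\}\big]\ge0 .$$
Since $\epsilon\le\Delta/4$, it follows that
$$\frac\Delta4\,p_t\le\mathbb E\Big(\mu^{\rm post}_{t,i}-\frac\Delta4\Big)_++\mathbb E\Big(\zeta-\frac\Delta4\Big)_+ .$$
Put $H=\kappa K/(128\log K)$ and $\lambda=24\nu^2\log K/(Md)$. For $K\ge K_0$, the last term is at most
$$\frac{\nu}{\sqrt{\kappa n}}\,e^{-\kappa n/(32\log K)}\le\frac\Delta4e^{-2H}.$$
Lemma 7 then gives $p_t\le e^{-2H}+\lambda\sum_{t'<t}p_{t'}$. By induction, $p_t\le e^{-2H}(1+\lambda)^{t-1}$. Hence $p_t\le e^{-H}$ for all $t\le1+H/\lambda$.

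**Step 3: regret.** In each such round, some specialist is recommended with probability at most $Ke^{-H}\le c_2/(2\sqrt{\log K})$. By Step 1, the round costs at least $c_2\nu/(2\log K)$. Also $H/\lambda\ge c_3\kappa\Lambda/(\nu^2\log^2K)$. Therefore
$$\mathrm{Reg}(T)\ge\frac{c_4}{\log^3K}\min\Big\{\nu T,\ \frac{\kappa\Lambda}\nu\Big\}.$$
Our choice of $\nu$ gives
$$\nu T\ge\min\{T,\sqrt{\kappa\Lambda T}\},\qquad\frac{\kappa\Lambda}\nu\ge\min\Big\{\frac{\kappa\Lambda}{4\epsilon\sqrt{\log K}},\ \sqrt{\kappa\Lambda T}\Big\},$$
which proves the theorem. ∎
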